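# A Short Proof of the Manifold Limit in Bayesian and Generalized Fiducial Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based inference keeps the random draws that reproduce the observed data up to a tolerance. Liu, Hannig and Murph (2022) proved that, under a tightness condition, the law of the retained draws converges to an explicit distribution on a manifold as the tolerance vanishes. We give a one-page proof of their theorem that needs one derivative fewer. The constraint itself serves as a coordinate, which reduces the local limit to averaging a continuous function over a small ball. Tightness then allows the local limits to be summed term by term. No tubular neighborhood, co-area formula or compactness theorem for measures is used. The one determinant identity in the proof also yields the Bayesian and fiducial density formulas.

## 1. Introduction

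Probability statements about parameters given data can often be approximated by simulation. Approximate Bayesian computation (ABC; e.g., Beaumont, Zhang and Balding, 2002) draws parameters and noise, and accepts them when the data they generate fall within $\varepsilon$ of the observations. Generalized fiducial inference (GFI; Hannig et al., 2016) draws only the noise and fits the parameters before applying the same test. Both methods truncate a density to a set $\{\|h\|\le\varepsilon\}$, and both target the limit as $\varepsilon\downarrow0$.

Liu, Hannig and Murph (2022, Theorem 1; henceforth LHM) identified this limit. Their manifold $\{h=0\}$ may be non-compact and their density improper, with tightness as the only uniform control on the tails. Their proof, inspired by Hwang (1980), builds a tubular neighborhood, applies the integration formula of Weyl (1939), and squeezes each normal section between two ellipsoids. It then removes a compactness restriction by Prohorov's theorem, continuity sets and the $\pi$-$\lambda$ theorem.

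The present note proves the full theorem by one change of variables, one matrix product and one tail bound. The change of variables is classical: it underlies the Gelfand–Leray measure (Gelfand and Shilov, 1964, Chapter III) and the pullback of a distribution by a submersion (Hörmander, 1983, Section 6.1). Our contribution is to combine it with a single partition of unity that both localizes the problem and turns tightness into uniform convergence of a series.

Section 2 fixes the statistical notation. Section 3 states the theorem, compares our proof with earlier arguments, and gives the Bayesian and fiducial consequences. Section 4 concludes. The whole proof of the theorem is in Appendix A, which relies only on the definitions in Section 3.1. Appendices B and C prove the consequences.

## 2. Inference by Truncation

Suppose that data are generated as $Y=G(U,\theta)\in\mathbb R^n$. Here $U$ has a known density $\rho$ on an open set $\Upsilon\subseteq\mathbb R^m$, and $\theta$ lies in an open set $\Theta\subseteq\mathbb R^q$. Fix the observed value $y$. With a prior density $\pi$, the pairs accepted by ABC have density proportional to
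$$
\rho(u)\,\pi(\theta)\,\mathbb I\{\|G(u,\theta)-y\|\le\varepsilon\}.\tag{1}
$$
GFI pairs each $u$ with $\hat\theta(u)=\arg\min_{\theta\in\Theta}\|G(u,\theta)-y\|$. Its accepted draws have density proportional to
$$
\rho(u)\,\mathbb I\{\|G(u,\hat\theta(u))-y\|\le\varepsilon\}.\tag{2}
$$

## 3. Geometry of the Limit

### 3.1 General Constraints

Take an open set $\mathcal X\subseteq\mathbb R^d$, a map $h:\mathcal X\to\mathbb R^n$ with $n<d$, and a function $a:\mathcal X\to[0,\infty)$. Put $\mathcal M=\{h=0\}$ and $\mathcal M^\varepsilon=\{\|h\|\le\varepsilon\}$. Let $P_\varepsilon$ be the probability measure on $\mathcal X$ with density proportional to $a\,\mathbb I_{\mathcal M^\varepsilon}$.

We write $\iota$ for an identity matrix. For a matrix $A$ of full column rank, set
$$
V(A)=V(A^\top)=\det(A^\top A)^{1/2}.
$$
By definition, the Riemannian measure $\lambda_{\mathcal M}$ of a submanifold equals $V(\nabla\phi(s))\,ds$ in any local parameterization $\phi$.

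**Assumption 1.**

i) $h$ is continuously differentiable, and $\nabla h$ has rank $n$ everywhere.

ii) $a$ is continuous, $\lambda_{\mathcal M}\{x\in\mathcal M:a(x)>0\}>0$, and $0<\int_{\mathcal M^\varepsilon}a\,dx<\infty$ for every $\varepsilon>0$.

iii) The family $\{P_\varepsilon:\varepsilon>0\}$ is tight on $\mathcal X$.

**Theorem 1** (LHM). *If Assumption 1 holds, then $P_\varepsilon$ converges weakly as $\varepsilon\downarrow0$ to the probability measure on $\mathcal M$ with $\lambda_{\mathcal M}$-density*
$$
f(x)=\frac{a(x)\det\big(\nabla h(x)\nabla h(x)^\top\big)^{-1/2}}{\int_{\mathcal M}a\,\det\big(\nabla h\,\nabla h^\top\big)^{-1/2}\,d\lambda_{\mathcal M}}.\tag{3}
$$
*In particular, the denominator is finite.*

*Remark 1.* LHM assume two continuous derivatives in i). They write the positivity condition in ii) as $\lambda_{\mathcal M}\{\operatorname{supp}(a)\cap\mathcal M\}>0$, and we read $\operatorname{supp}(a)$ as $\{a>0\}$. Nothing is lost, because (3) is $0/0$ whenever our condition fails. Tightness refers to compact subsets of $\mathcal X$, as in their Appendix A.2.

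*Remark 2.* For proper $a$, formula (3) is a known conditional density (Diaconis, Holmes and Shahshahani, 2013; Da Costa, Pförtner and Cockayne, 2025). Graham and Storkey (2017) reach it from ABC by passing to a Dirac delta. Conditioning through shrinking neighborhoods goes back at least to Tjur (1974). However, the limit theorems of Pfanzagl (1979) and Bungert and Wacker (2020, Theorem 1) hold at almost every level of $h$, whereas Theorem 1 concerns one prescribed level.

The co-area formula does not determine what happens at a single level either. A proof based on it must also show that the level-set integrals are continuous at $0$, and must then control the tails. Xu et al. (2026) take this route for a Gaussian kernel, assuming an integrable envelope. In Appendix A the coordinates that give continuity also evaluate the limit, so the co-area formula can be dropped. No envelope is required.

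*Remark 3.* The closest precedents for our local step are the classical constructions cited in Section 1. Brylinski and Brylinski (2026, Proposition 10) give a recent account for smooth maps and compactly supported test densities. Bungert and Wacker (2020, Section 3.4) make the computation when one global chart is available. Local coordinates and determinant identities like Lemma A also appear in elementary proofs of the co-area formula (e.g., Yamagami, 2022). We invoke none of these results.

### 3.2 Data Generating Manifold

Let $\mathcal G=\{(u,\theta):G(u,\theta)=y\}$. Denote its projection to $\Upsilon$ by $\mathcal U$, and its sections by $\mathcal G_\theta=\{u:G(u,\theta)=y\}$. The next assumption is that of LHM.

**Assumption 2.**

i) $G$ has three continuous derivatives.

ii) $\nabla_uG$ has rank $n$ and $\nabla_\theta G$ has rank $q$.

iii) The minimizer $\hat\theta(u)$ exists and is unique for every $u$.

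The projection $\mathcal G\to\mathcal U$ is bijective by iii). It is an immersion by ii), since a tangent vector of the form $(0,v)$ satisfies $\nabla_\theta G\,v=0$. Local parameterizations of $\mathcal G$ therefore project to parameterizations of $\mathcal U$, which define $\lambda_{\mathcal U}$. We identify measures on the two sets through this bijection.

Let the columns of $N=N(u,\theta)$ be an orthonormal basis for the orthogonal complement of the range of $\nabla_\theta G$. Empty determinants equal one, and zero-dimensional manifolds carry counting measure.

**Lemma 1.** *Under Assumption 2, the following three expressions define the same measure $\nu$:*
$$
\frac{\lambda_{\mathcal G}(du,d\theta)}{V(\nabla G)}
=\frac{\lambda_{\mathcal U}(du)}{V(\nabla_\theta G)\,V(N^\top\nabla_uG)}
=\frac{\lambda_{\mathcal G_\theta}(du)\,d\theta}{V(\nabla_uG)}.\tag{4}
$$

### 3.3 Bayesian and Fiducial Limits

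**Proposition 1.** *Let Assumption 2 hold, and let Assumption 1 hold for $h=G-y$ and $a=\rho\pi$. Then the weak limit of (1) is proportional to $\rho\,\pi\,\nu$. Its $\theta$-marginal has density proportional to $\pi(\theta)f(y\mid\theta)$, where*
$$
f(y\mid\theta)=\int_{\mathcal G_\theta}\frac{\rho(u)}{V(\nabla_uG)}\,\lambda_{\mathcal G_\theta}(du)\tag{5}
$$
*is a version of the likelihood.*

**Proposition 2.** *Let Assumption 2 hold, let $N$ be continuously differentiable, and let $\hat\theta:\Upsilon\to\Theta$ be continuous at each point of $\mathcal U$. If $n>q$, let Assumption 1 hold for $a=\rho$ and*
$$
h(u)=N(u,\hat\theta(u))^\top\big[G(u,\hat\theta(u))-y\big].\tag{6}
$$
*Then the weak limit of (2) is proportional to $\rho\,V(\nabla_\theta G)\,\nu$.*

Inserting the three forms of $\nu$ gives all six density formulas in Propositions 1 and 2 of LHM.

LHM use the continuity of $\hat\theta$ tacitly, when their Appendix B identifies the minimizer with a local solution of the first-order condition. The following example shows that it cannot be omitted from Proposition 2. Theorem 1 is unaffected.

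*Example 1.* Take $y=0$, $\Upsilon=(1,2)\times(-1,1)$ and $\Theta=(-1,2)\setminus\{0,1\}$. Let $\rho$ be continuous, compactly supported in $\Upsilon$, and positive at $(3/2,0)$. Define
$$
G(u,\theta)=\begin{cases}(u_2-\theta,\ \theta u_1)^\top,&0<|\theta|<1,\\ (u_1-\theta,\ u_2)^\top,&1<\theta<2.\end{cases}
$$
On the two branches we take $N=(u_1,1)^\top/\sqrt{1+u_1^2}$ and $N=(0,1)^\top$, respectively. The unique minimizer is $u_2/(1+u_1^2)$ if $u_2\ne0$, and $u_1$ if $u_2=0$. Thus $h(u)=u_1u_2/\sqrt{1+u_1^2}$, and both assumptions hold.

By Theorem 1, the limit on $\mathcal U=\{u_2=0\}$ has density proportional to $\rho(u_1,0)\sqrt{1+u_1^2}/u_1$. The formula in Proposition 2 would instead give $\rho(u_1,0)$.

## 4. Concluding Remarks

In normal coordinates, the sections of $\mathcal M^\varepsilon$ are only approximately ellipsoids, and the error must be estimated. With $h$ as a coordinate, the constraint is exactly a ball and there is no such error. Our proof also avoids subsequences, because it establishes convergence before normalization. As a by-product, $\int_{\mathcal M^\varepsilon}a\,dx$ is asymptotic to the denominator of (3) times the volume of an $n$-dimensional ball of radius $\varepsilon$. When $a$ is a probability density, this gives the acceptance rate of the sampler.

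## Appendix A. Proof of Theorem 1

Besides the inverse function theorem and the change-of-variables formula, we use the standard partition of unity (Munkres, 1991, Theorem 16.3). For any open cover of $\mathcal X$, there are continuous functions $\chi_1,\chi_2,\ldots\ge0$ with sum $1$ on $\mathcal X$, each compactly supported in a member of the cover. Every compact subset of $\mathcal X$ meets only finitely many of their supports.

**Lemma A.** *Let $H$ be $n\times d$ of rank $n$, and let $K$ and $A^\top$ be $(d-n)\times d$. If $KA=\iota$ and $HA=0$, then $\left|\det\binom KH\right|=V(H)/V(A)$.*

*Proof.* The two column blocks of the square matrix $(A:H^\top)$ are orthogonal to each other, so its absolute determinant is $V(A)V(H)$. Now take absolute determinants in
$$
\binom KH(A:H^\top)=\begin{pmatrix}\iota&KH^\top\\0&HH^\top\end{pmatrix}.\qquad\square
$$

Let $B^\varepsilon=\{t\in\mathbb R^n:\|t\|\le\varepsilon\}$, with volume $|B^\varepsilon|$. For continuous $g:\mathcal X\to[0,1]$, put
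$$
\mu_\varepsilon(g)=\frac1{|B^\varepsilon|}\int_{\mathcal M^\varepsilon}ga\,dx,
\qquad
\mu_0(g)=\int_{\mathcal M}\frac{ga}{V(\nabla h)}\,d\lambda_{\mathcal M}.
$$
We have $\int g\,dP_\varepsilon=\mu_\varepsilon(g)/\mu_\varepsilon(1)$, and $\mu_0(1)>0$ by Assumption 1 ii). It therefore suffices to show that
$$
\mu_\varepsilon(g)\to\mu_0(g)<\infty\quad\text{for every such }g.\tag{7}
$$

### A.1 On a Coordinate Neighborhood

At any point of $\mathcal X$, choose a constant matrix $K$ whose rows complete those of $\nabla h$ to a basis. By the inverse function theorem,
$$
x\mapsto(s,t)=(Kx,h(x))
$$
is a $C^1$ diffeomorphism from an open neighborhood $W$ of that point onto an open subset of $\mathbb R^d$. Take a partition of unity $\{\chi_i\}$ for the cover by these neighborhoods.

Fix $i$ and a neighborhood $W$ containing the support of $\chi_i$. Let $\psi(s,t)$ be the inverse diffeomorphism, and define
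$$
w=\frac{\chi_i\,g\,a}{\left|\det\binom{K}{\nabla h}\right|}\circ\psi .
$$
Extended by zero, $w$ is continuous and compactly supported on $\mathbb R^d$, so $t\mapsto\int w(s,t)\,ds$ is finite and continuous. Changing variables gives
$$
\mu_\varepsilon(\chi_ig)=\frac1{|B^\varepsilon|}\int_{B^\varepsilon}\!\int w(s,t)\,ds\,dt\ \longrightarrow\ \int w(s,0)\,ds=\mu_0(\chi_ig)<\infty.\tag{8}
$$
For the last equality, note that $\psi(\cdot,0)$ parameterizes $\mathcal M\cap W$ (both sides vanish if this set is empty). Differentiating $K\psi(s,0)=s$ and $h(\psi(s,0))=0$ shows that $A=\nabla_s\psi(s,0)$ satisfies $KA=\iota$ and $\nabla h\,A=0$. By Lemma A,
$$
\frac{ds}{\left|\det\binom K{\nabla h}\right|}=\frac{V(A)\,ds}{V(\nabla h)}=\frac{d\lambda_{\mathcal M}}{V(\nabla h)}.\tag{9}
$$

### A.2 On the Whole Space

Let $r_k=\sup_{\varepsilon>0}\int\sum_{i>k}\chi_i\,dP_\varepsilon$. The integrand is at most $1$, and it vanishes on any given compact subset of $\mathcal X$ once $k$ is large. Tightness therefore gives $r_k\to0$. Since $0\le g\le1$,
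$$
0\le\mu_\varepsilon(g)-\sum_{i\le k}\mu_\varepsilon(\chi_ig)\le r_k\,\mu_\varepsilon(1).\tag{10}
$$
First take $g=1$ and fix $k$ with $r_k\le1/2$. As $\mu_\varepsilon(1)$ is finite, (10) gives $\mu_\varepsilon(1)\le2\sum_{i\le k}\mu_\varepsilon(\chi_i)$. By (8), there is then a constant $C$ with $\mu_\varepsilon(1)\le C$ for all small $\varepsilon$.

For general $g$, (10) now says that the series $\sum_i\mu_\varepsilon(\chi_ig)$ converges uniformly in small $\varepsilon$. We may thus pass to the limit term by term:
$$
\lim_{\varepsilon\downarrow0}\mu_\varepsilon(g)=\sum_i\mu_0(\chi_ig)=\mu_0(g),
$$
where the last equality is monotone convergence. The limit is at most $C$. This proves (7) and the theorem. $\square$

## Appendix B. Proof of Lemma 1

Both equalities can be checked locally on $\mathcal G$.

For the first, let $A$ be the Jacobian of a local parameterization of $\mathcal G$ at a point, and let $A_u$ be its first $m$ rows. Then $\lambda_{\mathcal G}=V(A)\,ds$ and $\lambda_{\mathcal U}=V(A_u)\,ds$. Choose a left inverse $K$ of $A_u$. We have $(K:0)A=\iota$ and $\nabla G\,A=0$, and the latter implies $N^\top\nabla_uG\,A_u=0$. Two applications of Lemma A give the outer equalities in
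$$
\frac{V(\nabla G)}{V(A)}
=\left|\det\begin{pmatrix}K&0\\\nabla_uG&\nabla_\theta G\end{pmatrix}\right|
=V(\nabla_\theta G)\left|\det\binom{K}{N^\top\nabla_uG}\right|
=\frac{V(\nabla_\theta G)\,V(N^\top\nabla_uG)}{V(A_u)}.
$$
For the middle equality, write $\nabla_\theta G=QR$, where $Q$ has orthonormal columns and $R$ is square. Multiply the last $n$ rows by the orthogonal matrix $(N:Q)^\top$. The result is block triangular with diagonal blocks $\binom K{N^\top\nabla_uG}$ and $R$, and $|\det R|=V(\nabla_\theta G)$. Taking reciprocals proves the first equality in (4).

Next, choose a constant matrix $L$ whose rows complete those of $\nabla_uG$ to a basis at the given point. Put $z=Lu$ and $\Delta=\big|\det\binom L{\nabla_uG}\big|$. The maps $(u,\theta)\mapsto(z,\theta,G-y)$ and, for fixed $\theta$, $u\mapsto(z,G-y)$ are local diffeomorphisms. Both have absolute Jacobian determinant $\Delta$. Applying (9) to each gives
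$$
\frac{\lambda_{\mathcal G}(du,d\theta)}{V(\nabla G)}=\frac{dz\,d\theta}{\Delta},
\qquad
\frac{\lambda_{\mathcal G_\theta}(du)}{V(\nabla_uG)}=\frac{dz}{\Delta}.\tag{11}
$$
Hence the first and third expressions in (4) agree. $\square$

## Appendix C. Proofs of Propositions 1 and 2

### C.1 Proof of Proposition 1

Theorem 1 and the first form of $\nu$ give the limit. The third form gives its $\theta$-marginal. For fixed $\theta$, the local change of variables $u\mapsto(z,y)=(Lu,G(u,\theta))$ gives $du=dz\,dy/\Delta$. The second identity in (11) holds at every level $y$, so summing over a partition of unity shows that (5) is a density of $G(U,\theta)$. $\square$

### C.2 Proof of Proposition 2

The minimizer satisfies the first-order condition $\nabla_\theta G^\top(G-y)=0$. If $n=q$, this forces $G=y$. Then $\mathcal U=\Upsilon$, nothing is truncated, and the claim follows from (4).

Let $n>q$. The residual $G-y$ at the minimizer lies in the range of $N$, so its norm is $\|h(u)\|$ with $h$ as in (6). Thus (2) defines $P_\varepsilon$.

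On $\mathcal G$, the $\theta$-derivative of $\nabla_\theta G^\top(G-y)$ is the invertible matrix $\nabla_\theta G^\top\nabla_\theta G$. By continuity, $\hat\theta$ agrees near each point of $\mathcal U$ with the differentiable solution supplied by the implicit function theorem. Differentiating (6) and using $G=y$ and $N^\top\nabla_\theta G=0$, we obtain $\nabla h=N^\top\nabla_uG$ on $\mathcal U$.

By Theorem 1, the limit is proportional to $\rho\,\lambda_{\mathcal U}/V(N^\top\nabla_uG)$. By (4), this equals $\rho\,V(\nabla_\theta G)\,\nu$. $\square$
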